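\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exmpl}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On the Price of Not Knowing the Attacker\\ in Robust Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators are designed for a given constraint on the attacker. The mean is optimal against an $\ell_p$ budget with $p\geq 1$, the median is the classic answer to outliers, and each is arbitrarily far from optimal against the other's attacker. In this paper, we ask how much a defender loses by knowing nothing about the constraint. We allow every constraint on the sizes of the modifications, with any budget, and compare one fixed estimator with an oracle that is told the constraint. For every location model with log-concave noise, we show that the loss in maximum bias is exactly a factor of two. It is achieved by an $M$-estimator with no tuning parameter, whose score is the centered distribution function of the noise. The proof rests on a new theorem that couples a log-concave law with its translate using moves of prescribed sizes. For vanishing $\ell_p$ attacks with unknown $p\in[0,\infty]$, we also find the exact loss, which is at most $e/(e-1)$. In contrast, for scale models with unbounded support the loss is infinite.
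\end{abstract}

\section{Introduction}
Classic robust estimation protects against an attacker who replaces a fraction of the data points~\cite{Huber,Hampel}. Lai and Bayraktar~\cite{LB} considered an attacker who may modify every point, subject to an $\ell_p$ budget, and measured the damage by the adversarial influence function (AIF). They observed that, for location, one estimator minimizes AIF for all $p\geq 1$, so that the defender need not know which norm the attacker uses. They also noted that outliers correspond to $p\rightarrow 0$. These two observations do not combine, because the estimator in question is the sample mean. The tradeoff estimators of~\cite{LB} handle outliers, but they have a parameter whose proper value depends on the attacker again.

In practice, an attacker does not announce a norm or a budget, and need not be limited by a norm at all. It might be able to rewrite one percent of the records, change a further tenth by one unit, and perturb the rest in the last digit. This leads to the question of this paper: \emph{is there a single estimator that is nearly optimal against every constraint on the sizes of the modifications, and what is the exact price of not knowing the constraint?} We measure the price by the competitive ratio. This is the largest factor, over all constraints, by which the maximum bias of the estimator exceeds that of the best estimator for that constraint.

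We begin with a given data set. Let $F$ be the distribution function of the noise, which we assume to have a log-concave density, and let $T_N$ solve
\begin{equation}\label{eq:rank}
\frac1N\sum_{n=1}^N F(x_n-T_N)=\frac12 .
\end{equation}
We show that any attack that moves this estimate by $t$ can be converted into attacks, with modifications that are no larger, under which two parameters at distance $t$ produce identically distributed data. The sampling error enters only as an extra fraction $O(N^{-1/2})$ of outliers.

We then turn to the population case. There the estimator~\eqref{eq:rank} has competitive ratio $2$, and no estimator has a smaller one. This holds for each log-concave noise, symmetric or not, and covers attacks of all sizes up to breakdown. For the vanishing attacks that AIF describes, with only the exponent $p\in[0,\infty]$ unknown, the price is smaller and has a closed form. For scale estimation, the second model treated in~\cite{LB}, no finite price is possible when the support is unbounded. We also give two extensions, whose constants we do not claim to be sharp. The price is at most $4$ for a Gaussian mean in any dimension and any norm, and it remains bounded for symmetric log-concave noise that is itself unknown.

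Our work is related to several lines of research. The closest in spirit is that of Donoho and Liu~\cite{DL}. For a \emph{given} metric on distributions, they show that the minimum distance functional has bias within a factor of two of the best possible at every radius. Their factor comes from the triangle inequality, and their estimator changes with the metric. Here the estimator is fixed and the neighborhoods vary. Two-point lower bounds on the bias, which we use throughout, go back to~\cite{Huber,DL,HS}. The minimum distance approach is developed for total variation and Wasserstein corruption in~\cite{ZJS}, and AIF is extended to vector parameters in~\cite{BL}. Chao and Dobriban~\cite{CD} prove that the mean is exactly minimax under Wasserstein budgets of order at least one. Nietert, Goldfeld and Shafiee~\cite{NGS} and Pittas and Pensia~\cite{PP} treat an $\ell_1$ attack combined with outliers in high dimensions, and~\cite{PP} shows that the same algorithms handle both. Their guarantees are rates over classes of distributions, for a small fraction of outliers. Wang and Gao~\cite{WG} adapt the sampling error to unknown symmetric log-concave noise, and~\cite{TB} studies the conflict between several perturbation norms in classification. To our knowledge, a comparison with the oracle over all constraints has not been considered before. The estimator~\eqref{eq:rank} itself is old: it is the two-sample estimator of Hodges and Lehmann~\cite{HL63} with an infinite clean reference sample.

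Section~\ref{sec:model} formulates the problem and Section~\ref{sec:background} collects the tools. Sections~\ref{sec:fixed} and~\ref{sec:pop} treat the fixed sample case and the population case. Section~\ref{sec:ext} contains the extensions, Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:con} concludes. The theorems are proved in the appendices.

\section{Model}\label{sec:model}
The clean data $\mathbf{x}=\{x_1,\cdots,x_N\}$ are i.i.d.\ from $F_\theta(x)=F(x-\theta)$, with $\theta\in\mathbb{R}$ unknown. Unless stated otherwise, $F$ is known and has a log-concave density $f$. We do not require $f$ to be symmetric, smooth or positive everywhere. The attacker sees $\mathbf{x}$ and replaces it by $\mathbf{x}+\Delta\mathbf{x}$.

The \emph{profile} of a random variable $D\in[0,\infty)$ is the function $h(s)=\Pr(D>s)$, $s\geq 0$. The profile of an attack vector is
\[
h(s)=\frac1N\,\#\{n:|\Delta x_n|>s\}.
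\]
A \emph{threat model} is a nonempty set $\A$ of profiles that contains every profile lying below one of its members. Thus we assume only that the constraint depends on the sizes of the modifications, regardless of their signs and of the points they are applied to, and that a modification may always be made smaller.

For $0<p\leq\infty$, let $\A_{p,\eta}$ consist of the profiles with $\|D\|_p\leq\eta$, where $\|D\|_p=(\E D^p)^{1/p}$ and $\|D\|_\infty$ is the essential supremum. This is the constraint of~\cite{LB}. Let $\A_{0,\eta}$ be defined by $\Pr(D>0)\leq\eta$, which allows a fraction $\eta$ of outliers. Other threat models are $\E c(D)\leq\eta$ for any nondecreasing cost $c$ with $c(0)=0$, Prokhorov constraints $h(s)\leq\eta$, and arbitrary unions and intersections of these. No convexity is assumed.

In the population case, an attack is a pair $(X,Y)$ with $X\sim F_\theta$, and its profile is that of $D=|Y-X|$. An estimator is an arbitrary functional $T(P)$ of the law $P$ of $Y$. Its maximum bias is
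\[
B(T,\A)=\sup|T(P)-\theta|,
\]
where the supremum is over all $\theta$ and all attacks with profile in $\A$. An oracle that knows $F$ and $\A$ achieves
\[
B^*(\A)=\inf_T B(T,\A).
\]
The \emph{competitive ratio} $R(T)$ is the smallest $R$ such that
\begin{equation}\label{eq:ratio}
B(T,\A)\leq R\,B^*(\A)\quad\text{for every threat model }\A,
\end{equation}
and $R(T)=\infty$ if there is no such $R$. Our goal is to find $\min_T R(T)$.

\section{Background}\label{sec:background}
\subsection{Influence Functions}
A location $M$-estimator with score $\psi$ solves $\E\psi(Y-T)=0$. For $X\sim F$ and $p\geq1$, its AIF~\cite{LB} and its gross-error sensitivity~\cite{Hampel} are
\begin{equation}\label{eq:aif}
\mathrm{AIF}(\psi,F,p)=\frac{\|\psi'(X)\|_{p/(p-1)}}{|\E\psi'(X)|}\geq1,\qquad
\gamma^*(\psi,F)=\frac{\sup_x|\psi(x)|}{|\E\psi'(X)|}.
\end{equation}
For $p\geq1$ the centered mean has bias at most $\eta$ under $\A_{p,\eta}$, while $F_\eta$ can be reached from both $F_0$ and $F_{2\eta}$. Hence
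\begin{equation}\label{eq:mean}
B^*(\A_{p,\eta})=\eta,\qquad p\geq1.
\end{equation}

\subsection{Concentration Function and Layer Coupling}
Let $g\geq0$ be integrable and unimodal, so that the sets $\{g>y\}$ are nested intervals. We call them the layers of $g$ and write $\ell_g(y)$ for their lengths. The concentration function of $g$ is
\begin{equation}\label{eq:Q}
Q_g(s)=\max_{c}\int_c^{c+s}g(x)\dd x=\int_0^\infty\min\{s,\ell_g(y)\}\dd y .
\end{equation}
The maximum is attained by an interval that contains the shorter layers and is contained in the longer ones.

A layer $[c,c+\ell]$ can be shifted by $\tau$ as follows. If $\ell\leq\tau$, move all of it by $\tau$. Otherwise move only $[c,c+\tau]$, by $\ell$. Doing this in each layer transports $g$ to $g(\cdot-\tau)$. We call this the \emph{layer coupling}. It moves a total mass $Q_g(\tau)$, always to the right. If $g$ is supported on an interval of length $\sigma\geq\tau$, no move is longer than $\sigma$.

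For the noise density, we write $Q=Q_f$, $Q(\infty)=1$, $M=\operatorname{ess\,sup}f$, and
\[
\Lambda(t)=\Pr(|U-U'|\leq t),\qquad U,U'\text{ i.i.d.\ from }F.
\]
Both $Q$ and $\Lambda$ are continuous and increase strictly until they reach $1$. The function $Q$ is concave, with slope $M$ at zero. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so $1-Q(s)=\int\min\{f(x),f(x+s)\}\dd x$ is log-concave on $s\geq0$. Therefore
\begin{equation}\label{eq:tail}
1-Q(s+u)\leq e^{-Mu}\,(1-Q(s)),\qquad s,u\geq0.
\end{equation}

\subsection{Two-Point Bound}
Given a function $h\geq0$, we call $t\geq0$ \emph{admissible} for $h$ if there is a coupling of $V\sim F$ and $V'\sim F_t$ with
\begin{equation}\label{eq:adm}
\Pr(|V'-V|>s)\leq2h(s)\quad\text{for all }s\geq0.
\end{equation}
Let $\rho(h)$ be the supremum of the admissible $t$. If $h(s)\geq1/2$ for all $s<t$, the translation $V'=V+t$ shows that $t$ is admissible.

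Given a coupling that satisfies~\eqref{eq:adm}, let $Z$ equal $V$ or $V'$ according to an independent fair coin. Then $(V,Z)$ is an attack on $F$ and $(V',Z)$ is an attack on $F_t$. Both have profile at most $h$, and they produce the same law. Every estimator errs by at least $t/2$ under one of them, so
\begin{equation}\label{eq:twopoint}
B^*(\A)\geq\rho(h)/2\quad\text{for all }h\in\A.
\end{equation}

\section{The Fixed Sample Case}\label{sec:fixed}
In this section, we bound the error of~\eqref{eq:rank} on a given data set under a given attack. In view of~\eqref{eq:twopoint}, we want a bound in terms of $\rho$.

\subsection{Couplings with Prescribed Move Sizes}
To bound $\rho$ from below, we must shift $F$ using whatever sizes of moves the attacker has. The layer coupling does not do this, since its move sizes are dictated by $f$. An exact description of the feasible sizes appears to be hard, as is the related problem of describing the possible sums of two uniform variables~\cite{MWW}. The next theorem shows that one linear condition is sufficient.

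\begin{thm}\label{thm:coupling}
Let $f$ be log-concave, let $t>0$, and let $D\in[0,\infty]$ be a random variable with
\begin{equation}\label{eq:cond}
\E\,Q(D)>\Lambda(t).
\end{equation}
Then there is a coupling of $V\sim F$ and $V'\sim F_t$ such that $V'\geq V$ and
\[
\Pr(V'-V>s)\leq\Pr(D>s)\quad\text{for all }s\geq0.
\]
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:coupling}.
\end{proof}

The idea is to cut $F$ into pieces that are narrow enough for the available moves. We do so by conditioning $V$ on $V+U$, where $U$ is drawn independently from a window of the same density. Each piece is then shifted by its layer coupling. The threshold in~\eqref{eq:cond} cannot be lowered in general. For exponential noise and $D\in\{0,\infty\}$, a coupling exists only if $\E Q(D)$ is at least the total variation distance $1-e^{-t}$, which equals $\Lambda(t)$.

\subsection{The Rank Estimator}
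Let $T_F(P)$ be any solution $T$ of $\E F(Y-T)=1/2$, where $Y\sim P$. We call it the \emph{rank estimator}. It is the $M$-estimator with score $\psi_F=F-1/2$, and it reduces to~\eqref{eq:rank} when $P$ is an empirical distribution. A solution exists by continuity and can be found by bisection.

This score fits Theorem~\ref{thm:coupling} exactly. A move of size $s$ raises $\psi_F$ by at most $Q(s)$. To move the estimate by $t$, the attacker must raise the average score by $\Lambda(t)/2$. The factor $2$ in~\eqref{eq:adm} accounts for the difference from~\eqref{eq:cond}.

\begin{thm}\label{thm:fixed}
Let $(X,Y)$ be any pair of random variables such that $\sup_x|\Pr(X\leq x)-F_\theta(x)|\leq\kappa$. Let $h$ be the profile of $|Y-X|$ and let $P$ be the law of $Y$. Then
\[
|T_F(P)-\theta|\leq\rho(h+\kappa).
\]
In particular, if the empirical distribution function of $\mathbf{x}$ is within $\kappa$ of $F_\theta$, then $|T_N(\mathbf{x}+\Delta\mathbf{x})-\theta|\leq\rho(h+\kappa)$ for every attack vector $\Delta\mathbf{x}$, where $h$ is its profile.
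\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:fixed}.
\end{proof}

Let $\A^\kappa$ be the set of profiles that lie below $h+\kappa$ for some $h\in\A$. This allows the attacker an extra fraction $\kappa$ of outliers. Up to such an allowance, with $\kappa$ of order $N^{-1/2}$, no estimator can halve the error of the rank estimator.

\begin{cor}\label{cor:finite}
Let $\kappa>0$, $\delta=2e^{-2N\kappa^2}$ and $b(\A)=\sup_{h\in\A}\rho(h+\kappa)$.
\begin{itemize}
\item With probability at least $1-\delta$, simultaneously for all $\A$ and all attack vectors with profile in $\A$,
\[
|T_N(\mathbf{x}+\Delta\mathbf{x})-\theta|\leq b(\A)\leq2B^*(\A^\kappa).
\]
\item For every $\A$, every estimator and every $b<b(\A)$, there are a parameter $\theta$ and a randomized attack with profile in $\A^{2\kappa}$ that cause an error of at least $b/2$ with probability at least $1/2-\delta$.
\end{itemize}
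\end{cor}
\begin{proof}
The empirical distribution function of $N$ i.i.d.\ variables is uniformly within $\kappa$ of the true one with probability at least $1-\delta$~\cite{Massart}. The first claim then follows from Theorem~\ref{thm:fixed} and the coin argument leading to~\eqref{eq:twopoint}.

For the second claim, take $h\in\A$ and $t>b$ admissible for $h+\kappa$, and let $(V_n,V_n',Z_n)$ be i.i.d.\ copies of the triple in that argument. On the data $Z_1,\cdots,Z_N$, the estimate is at least $t/2$ away from one of $\theta=0$ and $\theta=t$ with probability at least $1/2$. For that $\theta$, the attacker draws the $Z_n$ from their conditional law given the clean data. It leaves the data unchanged if the resulting profile is not below $h+2\kappa$, which has probability at most $\delta$ by the same inequality.
\end{proof}

\section{Population Case}\label{sec:pop}
\subsection{Location Estimator}
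\subsubsection{Minimizing $R(T)$}
The mean, the median and the trimmed mean all have $R(T)=\infty$. The mean fails under outliers. The $\alpha$-trimmed mean breaks down under $\A_{0,\eta}$ for $\alpha<\eta<1/2$, where the oracle does not. The median can be moved by $t$ with an $\ell_1$ budget of $Mt^2$, which contradicts~\eqref{eq:ratio} as $t\rightarrow0$ because of~\eqref{eq:mean}. The following theorem is our main result.

\begin{thm}\label{thm:main}
For every log-concave density $f$,
\[
\min_T R(T)=2,
\]
and the rank estimator attains the minimum. More precisely:
\begin{itemize}
\item $B(T_F,\A)\leq2B^*(\A)$ for every threat model $\A$.
\item No estimator satisfies~\eqref{eq:ratio} with $R<2$, even if $\A$ is restricted to the models $\A_{0,\eta}$ and $\A_{1,\eta}$.
\end{itemize}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

Hence a defender who is unsure only whether it faces outliers or an $\ell_1$ attack, and of what size, already pays the full price. Protection against all other constraints costs nothing more.

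The rank estimator also does well by the classic measures. Letting $t\rightarrow0$ in the inequality $Q(t)\leq\Lambda(t)$ of Appendix~\ref{app:coupling} recovers the known bound $M\leq2\int f^2$. By~\eqref{eq:aif}, this gives $\mathrm{AIF}(\psi_F,F,p)\leq2$ for all $p\geq1$, and $\gamma^*(\psi_F,F)\leq1/M$. Its asymptotic variance on clean data is $1/(12(\int f^2)^2)$, which is at most $125/108$ times that of the mean~\cite{HL56}.

Our proof of the lower bound uses large attacks. The next example shows that the factor $2$ can also be needed for arbitrarily small ones.

\begin{exmpl}
Let $F$ be uniform on $[0,1]$, let $t$ be small, and let $\A(s)$ allow a fraction $t$ of the points to move by at most $s$. Moving $[0,t]$ to the right by $1-3t$ under $F$ gives the same law as moving $[1,1+t]$ to the left by $3t$ under $F_t$. Therefore $t\leq B(T,\A(1-3t))+B(T,\A(3t))$ for every $T$.

The mean shows that $B^*(\A(3t))\leq3t^2$. Suppose now that $F$ and $F_u$, $u>0$, reach a common law under $\A(1-3t)$. Comparing means gives $u\leq2t$. The two attacks must together carry mass $u$ across each of the points $u$ and $1$, and no move crosses both. Thus $2u\leq2t$, and the midpoint of the range of parameters consistent with the data has bias at most $t/2$. These two threat models alone force $R(T)\geq2/(1+6t)$.
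\end{exmpl}

\subsubsection{Vanishing $\ell_p$ attacks}
We now return to the regime that AIF describes. The budget tends to zero and only the exponent is unknown. Define
\[
R_0(T)=\sup_{0\leq p\leq\infty}\ \limsup_{\eta\downarrow0}\frac{B(T,\A_{p,\eta})}{B^*(\A_{p,\eta})}\leq R(T).
\]
This includes the nonconvex range $0<p<1$, which is not treated in~\cite{LB}. Here we do not need log-concavity.

\begin{thm}\label{thm:local}
Let $f$ be a bounded unimodal density with a finite mean. Then
\[
\min_T R_0(T)=\frac{1}{Q(1/M)}.
\]
The minimum is attained by the $M$-estimator with $\E\psi(X)=0$ and $\psi'=\mathbf{1}_J$, where $J$ is an interval of length $1/M$ with the largest probability. If $f$ is log-concave, the minimum is at most $e/(e-1)$, with equality for exponential and Laplace noise.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:local}.
\end{proof}

For symmetric noise, this is Huber's estimator with clipping level $1/(2f(0))$. Theorem~\ref{thm:local} also shows that unimodality cannot replace log-concavity in Theorem~\ref{thm:main}. Mix centered uniform densities of widths $1$ and $\delta^2$ with weights $1-\delta$ and $\delta$. Then $M\geq1/\delta$ and $Q(1/M)\leq2\delta$, so every estimator has $R(T)\geq1/(2\delta)$.

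\subsection{Scale Estimator}
In the scale model, $F_\theta$ is the law of $\theta X$ with $\theta>0$. Attacks, bias and competitive ratio are defined as before. Here different norms call for different parts of the data. Against large $p$ the oracle relies on the extreme observations, which an $\ell_1$ attacker can change at almost no cost.

\begin{thm}\label{thm:scale}
Let $X$ have a log-concave density with unbounded support. In the scale model, $R(T)=\infty$ for every $T$, even if $\A$ is restricted to the models $\A_{p,\eta}$ with $1\leq p<\infty$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:scale}.
\end{proof}

\section{Extensions}\label{sec:ext}
\subsection{Vector Observations}
Let $X\sim\mathcal{N}(\theta,\Sigma)$ in $\mathbb{R}^d$, with $\Sigma$ known and positive definite. Fix any norm $\|\cdot\|$, and use it to measure both the modifications and the bias. For each $v$ of dual norm one, let $T_v(P)$ be the rank estimator applied to $\langle v,Y\rangle$ with noise $\mathcal{N}(0,v^\top\Sigma v)$. Let $T(P)$ be a minimizer of
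\begin{equation}\label{eq:vector}
u\mapsto\sup_{\|v\|_*=1}|T_v(P)-\langle v,u\rangle| .
\end{equation}
This is the usual way of combining one-dimensional estimates, and we make no claim about its computational cost.

\begin{thm}\label{thm:vector}
For every $d$, every $\Sigma$ and every norm, this estimator has $R(T)\leq4$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:vector}.
\end{proof}

\subsection{Unknown Noise}
The rank estimator uses $F$, as do the tradeoff estimators of~\cite{LB}. For symmetric noise, a bounded ratio is possible without this knowledge, and a textbook estimator achieves it. Let $\mu$ be a median of $Y$, let $k$ be a median of $|Y-\mu|$, and let $\psi_k(x)=\max\{-k,\min\{x,k\}\}$. Let $T_H(P)$ solve $\E\psi_k(Y-T)=0$, with $T_H=\mu$ if $k=0$. This is Huber's estimator scaled by the median absolute deviation.

\begin{thm}\label{thm:unknown}
There is an absolute constant $C$ such that $R(T_H)\leq C$ for every log-concave density $f$ that is symmetric about zero. The oracle in~\eqref{eq:ratio} still knows both $f$ and $\A$.
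\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:unknown}. The constant it gives is large, and we have not optimized it.
\end{proof}

\section{Numerical Examples}\label{sec:num}
We first take the shifted exponential model used as the example in~\cite{LB}, with $f(x)=e^{-x}$ for $x\geq0$. Here $Q(s)=\Lambda(s)=1-e^{-s}$, and the rank estimator solves
\[
\sum_{n=1}^N\big(1-e^{-(x_n-T_N)}\big)_+=N/2 .
\]
Since $f(X)$ is uniform on $[0,1]$,~\eqref{eq:aif} gives $\gamma^*=1$ and $\mathrm{AIF}(\psi_F,F,2)=2/\sqrt3\approx1.155$. The formulas in Section~VII of~\cite{LB} give an optimal AIF of about $1.10$ as the bound on $\gamma^*$ decreases to $1$. So the rank estimator lies about $5\%$ above that tradeoff curve.

With a fraction $\eta<1/2$ of outliers, parameters at distance $t$ can be confused exactly when $1-e^{-t}\leq2\eta$. Hence $B^*(\A_{0,\eta})=\frac12\log\frac1{1-2\eta}$. If the attacker sends the smallest fraction $\eta$ of the points toward $+\infty$, the estimating equation becomes $\eta+e^{-T}/2=1/2$, so $T=\log\frac1{1-2\eta}$. The bound of Theorem~\ref{thm:main} is therefore an equality at every such $\eta$.

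Table~\ref{tab:gauss} compares four estimators for standard Gaussian noise. In this case, Theorem~\ref{thm:local} selects the clipping level $\sqrt{\pi/2}$ and gives $\min_TR_0(T)\approx1.266$.

\begin{table}[!htb]
\centering
\caption{Standard Gaussian noise}\label{tab:gauss}
\begin{tabular}{lcccc}
\hline
Estimator & AIF, $p=1$ & AIF, $p=2$ & $\gamma^*$ & $R(T)$\\
\hline
Mean & $1$ & $1$ & $\infty$ & $\infty$\\
Median & $\infty$ & $\infty$ & $1.253$ & $\infty$\\
Huber, clipped at $\sqrt{\pi/2}$ & $1.266$ & $1.125$ & $1.587$ & $\geq2$\\
Rank estimator & $1.414$ & $1.075$ & $1.772$ & $2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We have determined the price of not knowing the attacker's constraint. For location with log-concave noise it is exactly a factor of two, and the rank estimator achieves it for all constraints and all budgets at once. For vanishing $\ell_p$ attacks it is $1/Q(1/M)$, and for scale with unbounded support it is infinite. We have not found the exact price for vector observations or for unknown noise. It would be interesting to know whether it is still two in these cases.

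\appendices
\section{Proof of Theorem~\ref{thm:coupling}}\label{app:coupling}
We first prove a rearrangement inequality. We use it to treat the case where $D$ takes two values, and then reduce the general case to that one. Cutting a density by translates of a window is in the spirit of the volume bounds for functional covering numbers~\cite{AS}. The last step of Lemma~\ref{lem:rearr} is a Steiner symmetrization.

For $a\geq0$ and $z\in\mathbb{R}$, define the log-concave functions
\[
f_a(u)=\min\{f(u),f(u+a)\},\qquad q_z(u)=f_a(u)f(z-u).
\]
The function $f_a$ is obtained from $f$ by deleting a modal interval of length $a$ and closing the gap.

\begin{lem}\label{lem:rearr}
For all $a\geq0$ and $\tau>0$,
\begin{equation}\label{eq:rearr}
Q(a)+\int Q_{q_z}(\tau)\dd z\leq\Lambda(a+\tau).
\end{equation}
In particular, $Q\leq\Lambda$.
\end{lem}
\begin{proof}
We have $|Q_g(\tau)-Q_{\tilde g}(\tau)|\leq\|g-\tilde g\|_1$, so both sides of~\eqref{eq:rearr} are continuous in $f$ for the $L^1$ norm. Convolving $f$ with a narrow Gaussian, multiplying by $e^{-\epsilon x^2}$ and normalizing, we may assume that $\varphi=\log f$ is finite and strictly concave.

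Let $[u_0,u_0+a]$ be the modal interval, so that $f(u_0)=f(u_0+a)$, with $u_0$ the mode if $a=0$. Then $Q(a)=\int_{u_0}^{u_0+a}f$. Moreover, $f_a(u)=f(u)$ for $u\leq u_0$ and $f_a(u)=f(u+a)$ for $u\geq u_0$.

The maximum that defines $Q_{q_z}(\tau)$ is attained on $W_z=[w(z),w(z)+\tau]$, where $w(z)$ is the unique zero in $u$ of
\[
\log\frac{q_z(u+\tau)}{q_z(u)}=\log\frac{f_a(u+\tau)}{f_a(u)}+\varphi(z-u-\tau)-\varphi(z-u).
\]
By concavity, this expression is strictly decreasing in $u$ and increasing in $z$. Hence $w(z)$ is increasing. Split $W_z$ into
\[
W_z^-=W_z\cap(-\infty,u_0),\qquad W_z^+=W_z\cap(u_0,\infty).
\]
Their lengths satisfy $|W_z^-|+|W_z^+|=\tau$, and $|W_z^+|$ is nondecreasing in $z$.

The left side of~\eqref{eq:rearr} equals
\[
\int\!\!\int_{u_0}^{u_0+a}f(u)f(z-u)\dd u\dd z+\int\!\!\int_{W_z^-}f(u)f(z-u)\dd u\dd z+\int\!\!\int_{W_z^+}f(u+a)f(z-u)\dd u\dd z .
\]
In the last term, take $u+a$ and $z+a$ as the new variables. The sum becomes $\int\!\int_{E_z}f(u)f(z-u)\dd u\dd z$, where $E_z$ is the disjoint union
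\[
E_z=W_z^-\cup[u_0,u_0+a]\cup(a+W_{z-a}^+).
\]
By the monotonicity of $|W_z^+|$,
\[
|E_z|=|W_z^-|+a+|W_{z-a}^+|\leq a+\tau .
\]
The function $u\mapsto f(u)f(z-u)$ is log-concave and symmetric about $z/2$. Its integral over $E_z$ is therefore at most its integral over the interval of length $a+\tau$ centered at $z/2$. This interval is $\{u:|u-(z-u)|\leq a+\tau\}$, so integrating in $z$ gives $\Lambda(a+\tau)$. Letting $\tau\downarrow0$ gives $Q\leq\Lambda$.
\end{proof}

\begin{lem}\label{lem:two}
Let $0\leq a<t\leq b<\infty$ and $Q(a)<Q(b)$. There is a coupling of $V\sim F$ and $V'\sim F_t$ such that $a\leq V'-V\leq b$ and
\begin{equation}\label{eq:two}
\Pr(V'-V>a)\leq\frac{\Lambda(t)-Q(a)}{Q(b)-Q(a)} .
\end{equation}
\end{lem}
\begin{proof}
Put $\tau=t-a$ and $\sigma=b-a\geq\tau$. The layers of $f_a$ have lengths $(\ell_f(y)-a)_+$. By~\eqref{eq:Q}, there is an interval $J$ of length $\sigma$ with
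\[
\int_Jf_a=\int_0^\infty\min\{\sigma,(\ell_f(y)-a)_+\}\dd y=Q(b)-Q(a).
\]
Define
\[
g_z(v)=\frac{f(v)\,f_a(z-v)\,\mathbf{1}_J(z-v)}{Q(b)-Q(a)} .
\]
Then $\int g_z(v)\dd z=f(v)$. Each $g_z$ is log-concave and is supported on an interval of length $\sigma$. Also $g_z(v)\leq q_z(z-v)/(Q(b)-Q(a))$.

Shift each $g_z$ by $\tau$ with its layer coupling, and integrate in $z$. This couples $F$ with $F_\tau$, with all displacements in $[0,\sigma]$. By Lemma~\ref{lem:rearr}, the mass that moves is
\[
\int Q_{g_z}(\tau)\dd z\leq\frac{\int Q_{q_z}(\tau)\dd z}{Q(b)-Q(a)}\leq\frac{\Lambda(t)-Q(a)}{Q(b)-Q(a)} .
\]
Adding $a$ to every displacement completes the proof.
\end{proof}

We now prove the theorem. Since $Q$ is continuous on $[0,\infty]$ and~\eqref{eq:cond} is strict, we may round $D$ down so that its law $\nu$ has finitely many atoms, all finite. Call a law \emph{feasible} if the conclusion of the theorem holds for it. A mixture of feasible laws is feasible, by mixing the couplings. Every law on $[t,\infty)$ is feasible, by translation.

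Let $c=\Lambda(t)$, so that $c<1$ by~\eqref{eq:cond}. For $s<t$ we have $Q(s)\leq\Lambda(s)<c$. Hence $Q(s)\geq c$ implies $s\geq t$. For atoms $a,b$ of $\nu$ with $Q(a)<c<Q(b)$, let $\nu_{a,b}$ be the law on $\{a,b\}$ that gives mass $(c-Q(a))/(Q(b)-Q(a))$ to $b$. This law is feasible, by translation if $a\geq t$ and by Lemma~\ref{lem:two} if $a<t$.

Put $\alpha=\E(c-Q(D))_+$ and $\beta=\E(Q(D)-c)_+$. Condition~\eqref{eq:cond} says that $\beta>\alpha$. The measure
\[
\sum_{a,b}\frac{\nu(a)\nu(b)\,(Q(b)-Q(a))}{\beta}\,\nu_{a,b}
\]
gives mass $\nu(a)$ to each atom with $Q(a)<c$, and mass $\nu(b)\alpha/\beta\leq\nu(b)$ to each atom with $Q(b)>c$. What remains of $\nu$ is a nonnegative measure on $\{Q\geq c\}\subset[t,\infty)$. Thus $\nu$ is a mixture of feasible laws, which proves the theorem.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Take $\theta=0$ and write $T=T_F(P)$, $D=|Y-X|$ and $\tilde h=h+\kappa$. Reflecting $X$, $Y$ and the noise changes the sign of $T$ and leaves $\rho$ unchanged, so we may assume $T>0$. It suffices to show that every $t\in(0,T)$ is admissible for $\tilde h$.

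If $\tilde h(s)\geq1/2$ for all $s<t$, translation does this. Otherwise $\tilde h(t)<1/2$, and by right continuity
\[
r=\min\{s\geq0:\tilde h(s)\leq1/2\}
\]
exists and is less than $t$. Put $\tau=t-r>0$.

We claim that $\E F(Y-t)>1/2$. If not, then $F(Y-t)=F(Y-T)$ almost surely, because $F(Y-t)\geq F(Y-T)$ and the latter has mean $1/2$. As $F$ increases strictly on its support interval, this forces $F(Y-T)\in\{0,1\}$, each with probability $1/2$. The support then has a finite right endpoint $x_+$, and $\Pr(Y\geq x_++T)=1/2$. Since $\Pr(X>x_+)\leq\kappa$, we get $\Pr(D\geq T)\geq1/2-\kappa$. This contradicts $\tilde h(t)<1/2$ and proves the claim.

Since $Y-t\leq X-\tau+(D-r)_+$, we have
\[
F(Y-t)\leq F(X-\tau)+Q\big((D-r)_+\big).
\]
With $U,U'$ i.i.d.\ from $F$ and independent of $X$,
\[
\E F(X-\tau)=\Pr(X>U+\tau)\leq\Pr(U'>U+\tau)+\kappa=\frac{1-\Lambda(\tau)}2+\kappa .
\]
Combining these bounds with the claim gives
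\begin{equation}\label{eq:gain}
2\,\E Q\big((D-r)_+\big)+2\kappa>\Lambda(\tau).
\end{equation}

Because $2\tilde h(r)\leq1$, there is a random variable $D'\in[0,\infty]$ with $\Pr(D'>s)=2\tilde h(r+s)$ for all $s\geq0$. The expectation $\E Q(D')=\int_0^\infty2\tilde h(r+s)\dd Q(s)$ equals the left side of~\eqref{eq:gain}. Theorem~\ref{thm:coupling} gives a coupling of $F$ with $F_\tau$ whose displacement is nonnegative and stochastically dominated by $D'$. Adding $r$ to the displacement couples $F$ with $F_t$. This coupling satisfies~\eqref{eq:adm} for $\tilde h$ when $s\geq r$ by construction, and when $s<r$ because then $2\tilde h(s)>1$. Hence $t$ is admissible.

The statement for a given data set is the case in which $(X,Y)$ is uniform over the pairs $(x_n,x_n+\Delta x_n)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For an attack with profile $h\in\A$, Theorem~\ref{thm:fixed} with $\kappa=0$ and~\eqref{eq:twopoint} give
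\[
|T_F(P)-\theta|\leq\rho(h)\leq2B^*(\A).
\]

For the lower bound, suppose that $T$ satisfies~\eqref{eq:ratio} with a finite $R$ for all $\A_{0,\eta}$ and $\A_{1,\eta}$. Fix $0<\epsilon<1/2$. The centered median shows that $b=B^*(\A_{0,\epsilon})$ is finite. For $s>0$, consider
\[
P_s=\epsilon F+(1-\epsilon)F_s .
\]
This law is reached from $F_s$ with a fraction $\epsilon$ of outliers, so $T(P_s)\geq s-Rb$. It is also reached from $F$ with $\ell_1$ budget $(1-\epsilon)s$, so $T(P_s)\leq R(1-\epsilon)s$ by~\eqref{eq:mean}. Letting $s\rightarrow\infty$ gives $R\geq1/(1-\epsilon)$, and letting $\epsilon\uparrow1/2$ gives $R\geq2$.

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
Put $k=1/M$. We first show that, for every $p\in[0,\infty]$ and every attack with profile in $\A_{p,\eta}$,
\begin{equation}\label{eq:trunc}
\E\min\{D,k\}\leq B^*(\A_{p,\eta}).
\end{equation}
For $p\geq1$ this follows from~\eqref{eq:mean}. For $0<p<1$ let $c=\eta^p$. For $p=0$ let $c=\eta$ and read $D^0$ as $\mathbf{1}\{D>0\}$. Then $\E\min\{D,k\}\leq k^{1-p}\E D^p\leq ck^{1-p}$. The displacement $W$ of the layer coupling of $F$ with $F_t$ has $\E W=t$ and $\Pr(W>0)=Q(t)\leq t/k$. By H\"older's inequality, $\E W^p\leq tk^{p-1}$. For $t=2ck^{1-p}$, half the profile of $W$ therefore belongs to $\A_{p,\eta}$. By~\eqref{eq:twopoint}, $B^*(\A_{p,\eta})\geq ck^{1-p}$, which proves~\eqref{eq:trunc}.

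Let $\psi$ be the score in the theorem and let $\lambda(u)=\E\psi(X+u)$ for $X\sim F$. This function is nondecreasing, with $\lambda(0)=0$ and $\lambda'(0)=Q(k)>0$. Since $|\psi(y)-\psi(x)|\leq\min\{|y-x|,k\}$, the estimating equation gives $|\lambda(\theta-T)|\leq\E\min\{D,k\}$. For fixed $p$, the right side tends to zero with $\eta$, uniformly over the attacks. By~\eqref{eq:trunc},
\[
B(T,\A_{p,\eta})\leq(1+o(1))\,B^*(\A_{p,\eta})/Q(k).
\]

For the lower bound, we note that $B^*(\A_{0,\eta})\leq(1+o(1))k\eta$. Indeed, a centered quantile taken at an interior point of $\{f>M-\delta\}$ has bias at most $\eta/(M-\delta)$ for small $\eta$.

Let $y_0=\sup\{y>0:\ell_f(y)>k\}$, with $y_0=0$ if there is no such $y$. By~\eqref{eq:Q}, the layers above $y_0$ have total mass $m=Q(k)-ky_0$. For $0<t<k$, let $P_t$ be obtained from $F$ by shifting only the layers below $y_0$ by $t$. The layer coupling reaches $P_t$ from $F$ with a fraction $ty_0$ of outliers. Translating the upper layers back reaches $P_t$ from $F_t$ with $\ell_1$ budget $tm$. If $R_0(T)<\infty$, then $T$ has zero bias at zero budget, and as $t\downarrow0$,
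\[
t\leq B(T,\A_{0,ty_0})+B(T,\A_{1,tm})\leq(R_0(T)+o(1))\,t\,(ky_0+m).
\]
Hence $R_0(T)\geq1/Q(k)$.

For log-concave $f$,~\eqref{eq:tail} gives $Q(k)\geq1-1/e$. Exponential and Laplace densities have $Q(s)=1-e^{-Ms}$, so equality holds for them.

\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}
All moments of $X$ are finite, and $\|X\|_p\rightarrow\infty$ as $p\rightarrow\infty$. By Minkowski's inequality, the estimator $\|Y\|_p/\|X\|_p$ shows that $B^*(\A_{p,\eta})\leq\eta/\|X\|_p$.

Let $P_K$ be the law of $X+X\mathbf{1}\{|X|\leq K\}$. It is reached from $\theta=1$ under $\A_{p,K}$ for every $p$. It is reached from $\theta=2$ with $\ell_1$ budget $\eta_K=\E[|X|\mathbf{1}\{|X|>K\}]$. If~\eqref{eq:ratio} held with a finite $R$, then
\[
1\leq|T(P_K)-1|+|T(P_K)-2|\leq R\left(\frac{K}{\|X\|_p}+\frac{\eta_K}{\|X\|_1}\right).
\]
Letting $p\rightarrow\infty$ and then $K\rightarrow\infty$ gives a contradiction.

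\section{Proof of Theorem~\ref{thm:vector}}\label{app:vector}
Let $\rho_\sigma$ denote the function $\rho$ for the noise $\mathcal{N}(0,\sigma^2)$. It is nondecreasing in $\sigma$, because the same independent Gaussian variable can be added to $V$ and $V'$. Let $\sigma^2=\max_{\|v\|_*=1}v^\top\Sigma v$, attained at $v_0$.

Consider an attack with profile $h\in\A$. For $\|v\|_*=1$ we have $|\langle v,Y-X\rangle|\leq\|Y-X\|$, so Theorem~\ref{thm:fixed} gives $|T_v(P)-\langle v,\theta\rangle|\leq\rho_\sigma(h)$. Thus~\eqref{eq:vector} is at most $\rho_\sigma(h)$ at $u=\theta$, and hence also at $u=T(P)$. It follows that $\|T(P)-\theta\|\leq2\rho_\sigma(h)$.

Put $e=\Sigma v_0/\sigma^2$. Then $\langle v_0,e\rangle=1$, and $\langle v,e\rangle\leq1$ for all $\|v\|_*=1$ by the Cauchy--Schwarz inequality for $\Sigma$. So $\|e\|=1$. A vector $G\sim\mathcal{N}(0,\Sigma)$ can be written as $\langle v_0,G\rangle e+G^\perp$, where $\langle v_0,G\rangle\sim\mathcal{N}(0,\sigma^2)$ is independent of $G^\perp$. Let $(V,V')$ be a coupling of $\mathcal{N}(0,\sigma^2)$ and $\mathcal{N}(t,\sigma^2)$ that satisfies~\eqref{eq:adm} and is independent of $G^\perp$. Then $(Ve+G^\perp,V'e+G^\perp)$ couples $\mathcal{N}(0,\Sigma)$ with $\mathcal{N}(te,\Sigma)$, and its displacement has norm $|V'-V|$. The argument for~\eqref{eq:twopoint} gives $B^*(\A)\geq\rho_\sigma(h)/2$. Therefore $\|T(P)-\theta\|\leq4B^*(\A)$.

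\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}
The estimator is location and scale equivariant, so we take $\theta=0$ and $M=1$. Consider an attack $(X,Y)$ with $D=|Y-X|$ and profile $h$. Write $T=T_H(P)$ and $\beta=\rho(h)$, which we may assume to be finite. By~\eqref{eq:twopoint}, it suffices to bound $|T|$ by an absolute multiple of $\beta$.

Translation shows that $h(s)<1/2$ for $s>\beta$, so $2h(\beta+\cdot)$ is a profile, and it lies below $2h$. No $t>\beta$ is admissible for $h$. Theorem~\ref{thm:coupling} and the continuity of $\Lambda$ therefore give
\begin{equation}\label{eq:beta}
2\,\E Q\big((D-\beta)_+\big)\leq\Lambda(\beta)\leq Q(2\beta),
\end{equation}
where the last step follows by conditioning on $U'$ in the definition of $\Lambda$.

Put $m=4\beta+3$ and $S(s)=1-Q(s)=\Pr(|X|>s/2)$. We claim that $\Pr(|Y|>m)<1/2$. If $S(2\beta)=0$, this follows from $|X|\leq\beta$ and $h(\beta+1)<1/2$. Otherwise let $s=2\beta+2$, so that $m=\beta+s+s/2$. By~\eqref{eq:beta} and Markov's inequality,
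\[
\Pr(|Y|>m)\leq\Pr(D>\beta+s)+S(s)\leq\frac{Q(2\beta)}{2Q(s)}+S(s).
\]
This is less than $1/2$, because~\eqref{eq:tail} gives
\[
Q(s)(1-2S(s))\geq1-3S(s)\geq1-3e^{-2}S(2\beta)>Q(2\beta).
\]
The claim implies $|\mu|\leq m$ and $k\leq2m$. If $k>0$ and $|u|\geq m+k$, then $\psi_k(Y-u)=-k\operatorname{sign}(u)$ with probability greater than $1/2$, so $u$ is not a root. Hence
\[
|T|\leq3m=12\beta+9 .
\]
This is the required bound when $\beta>1/4000$.

Now let $\beta\leq1/4000$, so that $k\leq7$. By~\eqref{eq:tail}, $\frac12\min\{s,1\}\leq Q(s)\leq s$. Since $Q$ is subadditive,~\eqref{eq:beta} gives $\E Q(D)\leq2\beta$, and hence $\E\min\{D,1\}\leq4\beta$. Then
\[
\frac12\leq\Pr(|Y-\mu|\leq k)\leq\Pr\Big(D>\frac18\Big)+Q\Big(2k+\frac14\Big)\leq32\beta+2k+\frac14,
\]
so $k\geq1/10$. The estimating equation gives
\[
|\E\psi_k(X-T)|\leq\E\min\{D,2k\}\leq4\beta\max\{1,2k\}.
\]
On the other hand, by symmetry,
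\[
|\E\psi_k(X-T)|=\int_0^{|T|}\Pr(|X+v|\leq k)\dd v\geq\min\{|T|,k\}\,\frac{Q(2k)}2\geq\min\{|T|,k\}\,\frac{\min\{1,2k\}}4 .
\]
Therefore $\min\{|T|,k\}\leq16\beta\max\{2k,1/(2k)\}\leq224\beta$. As $224\beta<1/10\leq k$, we conclude that $|T|\leq224\beta$, which completes the proof.

\end{document}
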